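\documentclass[11pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Irreducible Factors and the Fewest Weight Adjustments for Controllability of Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An uncontrollable consensus network can be repaired by changing edge weights. This paper studies the least number $\tau$ of edges to be changed, when the weights are positive and every agent is reachable from a leader. For directed graphs with one leader, Zhao, Guan and Wang stated that $\tau$ equals the rank deficiency $r$ of the controllability matrix. We show that this equality fails, and we strengthen its upper half. For any number of leaders, $\tau$ is at most the number of irreducible factors, with multiplicity, of the uncontrollable polynomial over the field generated by the weights. This polynomial has degree $r$. Moreover, $\sigma\le\tau\le2\sigma$, where $\sigma$ is the least number of edges needed to remove the present uncontrollable eigenvalues when new ones are allowed to appear. Each of these bounds is attained. For undirected graphs with rational weights, a polynomial-time algorithm adjusts at most $(2+\ln(r/\tau))\tau$ edges, and the ratio $(1-\epsilon)\ln r$ is impossible in polynomial time unless $\mathrm{P}=\mathrm{NP}$.\\
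\textbf{keywords:} Multi-agent systems; Controllability; Weight adjustment; Approximation algorithms
\end{abstract}

\section{Introduction}

In a multi-agent system each agent reacts only to its neighbors, and external commands reach only a few leaders. Whether such commands can steer the whole group depends on both the communication graph and its weights. Tanner \cite{Tanner} formulated this question as a controllability problem. When the answer is negative, one may add inputs or modify the network. Olshevsky \cite{Olshevsky} showed that, for linear systems, the fewest actuated states can be approximated within a logarithmic factor, and that this order is optimal unless $\mathrm{P}=\mathrm{NP}$.

Modification of the network is connected with structural controllability, which originates with Lin \cite{Lin}. Corfmat and Morse \cite{CM} and Murota \cite{Murota} treated systems in which fixed numbers and free parameters occur together. Zhang and Zhou \cite{ZZ} gave separate criteria for fixed and for parameter-dependent uncontrollable modes, and used them in a two-stage method for selecting links between subsystems. Such criteria decide whether a given set of free weights is sufficient. Minimum-cost insertion of links in structured systems is studied in \cite{ZZ2}, sparse perturbation of individual matrix entries in \cite{ZXZS}, and weight design for Gramian metrics in \cite{Becker}.

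The closest work is that of Zhao, Guan and Wang \cite{ZGW}. They asked for the least number $\tau$ of existing edges whose weights must be changed to make a consensus network controllable. Their Theorem 4 concerns a directed graph with a spanning tree whose root is the only leader. It states that $\tau=r$ when the controllability matrix has rank $n-r$. The proof supposes that a change of one weight affects only one row of that matrix, but the rows of downstream agents change as well. In fact, Example \ref{fan} below has unit weights, $r=n-2$ and $\tau=1$. Hence the inequality $\tau\ge r$ is false, and the inequality $\tau\le r$ requires another proof.

This paper replaces the equality by bounds that hold for positive weights, for directed and undirected edges, and for any leader set from which all agents are reachable. There are three contributions. (i) We prove $\tau\le\ell\le r$, where $\ell$ counts the irreducible factors of the uncontrollable polynomial. Every pair of positive integers occurs as $(\ell,r/\ell)$ in a network with $\tau=\ell$. (ii) We prove that $\tau$ is within a factor of two of the number of edges needed to remove the present uncontrollable eigenvalues, and that this factor is best possible. This gives a finer upper bound and a valid lower bound, both computable in polynomial time for rational weights. (iii) For undirected graphs with rational weights, we show that the best polynomial-time approximation ratio is $(1+o(1))\ln r$ unless $\mathrm{P}=\mathrm{NP}$. The hardness also holds for directed acyclic graphs.

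Section 2 fixes the model. Section 3 treats a single edge, and Section 4 contains the main theorem and an algorithm. The application to undirected graphs is in Section 5. Section 6 gives three examples and Section 7 concludes. The hardness reductions are in the Appendix.

\textbf{Notations:} $\ev_v$ is the unit vector of node $v$, and $\one$ is the vector of ones. For a pair $(A,B)$, $\mu_{A,B}(s)$ is the vector of all maximal minors of $(sI-A,B)$. A polynomial divides a vector if it divides every entry, and $\gcd$ denotes the greatest common divisor of all the entries involved, monic in $s$.

\section{Preliminaries and problem formulation}

\subsection{Graph theory}

Let $\mathbb{G}=(\V,\E)$ have $n$ nodes and no self-loops. Each edge $e$ has a weight $w_e>0$ and is either directed or undirected. For a directed edge from $u$ to $v$, put $b_e=\ev_v$ and $c_e=\ev_v-\ev_u$. For an undirected edge between $u$ and $v$, put $b_e=c_e=\ev_v-\ev_u$. A path may use an undirected edge in either direction. The Laplacian matrix is
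\[
L=\sum_{e\in\E}w_eb_ec_e^T .
\]
Two standard facts will be used.

(L1) Every nonzero eigenvalue of $L$ has positive real part, by Gershgorin's theorem.

(L2) If every node is reachable from a set $S$, then the principal submatrix of $L$ on $\V\setminus S$ is nonsingular. Indeed, extend a null vector by zero on $S$. Each entry outside $S$ is a weighted average over the in-neighbors, so the largest modulus propagates backwards along a path to $S$.

\subsection{Problem formulation}

Single-integrator agents under the consensus protocol, with leaders $i_1,\dots,i_m$, obey
\begin{equation}\label{sys}
\dot x=-Lx+Bu,\qquad B=(\ev_{i_1},\dots,\ev_{i_m}).
\end{equation}
\emph{Throughout the paper, every node is assumed to be reachable from some leader.} Otherwise no choice of weights gives controllability. The sign of $L$ does not affect controllability, so we work with the pair $(L,B)$.

Let $R=\im(B,LB,\dots,L^{n-1}B)$ be the controllable subspace and let $r=n-\dim R$. The \emph{uncontrollable polynomial} $\chi$ is the characteristic polynomial of the map induced by $L$ on $\R^n/R$. It has degree $r$, and its coefficients lie in the field $\K\subset\R$ generated by the weights. For rational weights, $\K=\mathbb{Q}$. Write
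\[
\chi=\prod_{p\in P}p^{k_p},\qquad \ell=\sum_{p\in P}k_p,
\]
where $P$ is the set of distinct monic irreducible factors of $\chi$ in $\K[s]$. Then $\ell\le\sum_pk_p\deg p=r$. For a root $\lambda$ of $p$, let $g_p=n-\rank(\lambda I-L,B)$. This number is the same for all roots of $p$, since they are conjugate over $\K$.

For $F\subseteq\E$ and $t\in\R^F$, the adjusted Laplacian is $L(t)=L+\sum_{e\in F}t_eb_ec_e^T$.

\begin{definition}
The set $F$ is \emph{feasible} if $(L(t),B)$ is controllable for some $t\in\R^F$. The least size of a feasible set is $\tau$.
\end{definition}

If $F$ is feasible, then every $t$ outside a proper algebraic subset of $\R^F$ gives controllability. Thus the changes can be arbitrarily small, and requiring positive new weights does not alter $\tau$.

\begin{definition}
The set $F$ \emph{releases} $p\in P$ if $\rank(\lambda I-L(t),B)=n$ for some $t\in\R^F$, where $\lambda$ is a root of $p$. The least size of a set releasing $p$ is $\sigma_p$. The least size of a set releasing every $p\in P$ is $\sigma$.
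\end{definition}

Equivalently, $F$ releases $p$ if $p$ does not divide $\mu_{L(t),B}$ in $\K[s,t]$, so the choice of root is again immaterial. A feasible set releases every factor. The converse fails, because an eigenvalue may move and remain uncontrollable.

\section{Rank increment problem}

\begin{problem}
\textbf{Rank increment problem:} Given an uncontrollable system (\ref{sys}), find one edge whose adjustment increases $\dim R$.
\end{problem}

\subsection{Adjustment of one edge}

The first two propositions hold for any real pair $(A,B)$ with $n$ states. The first is the Kalman decomposition written in terms of minors. The second is a one-parameter form of the analysis of fixed modes in \cite{CM,ZZ}. Proofs are included because the precise statements are needed.

\begin{proposition}\label{kalman}
Let $U\supseteq\im B$ be a subspace with a fixed basis. There is a constant matrix $Q$ of full column rank such that, for every $A$ with $AU\subseteq U$,
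\[
\mu_{A,B}(s)=\det(sI-\bar A)\,Q\,\mu_{A_1,B_1}(s).
\]
Here $(A_1,B_1)$ is the restriction to $U$, and $\bar A$ is the induced map on $\R^n/U$. In particular, $\gcd\mu_{A,B}$ is the uncontrollable polynomial of $(A,B)$.
\end{proposition}
Proof: Extend the basis of $U$ to the columns of an invertible matrix $T$. Then
\[
T^{-1}(sI-A,B)\begin{pmatrix}T&0\\0&I\end{pmatrix}
=\begin{pmatrix}sI-A_1&*&B_1\\0&sI-\bar A&0\end{pmatrix}.
\]
A nonzero maximal minor on the right uses all the middle columns. It therefore equals $\pm\det(sI-\bar A)$ times a maximal minor of $(sI-A_1,B_1)$. By the Cauchy--Binet formula, the two multiplications act on the vector of minors by a constant invertible matrix. This gives $Q$. If $U$ is the controllable subspace, the PBH test shows that $\mu_{A_1,B_1}$ vanishes at no complex $s$. Hence $\gcd(Q\mu_{A_1,B_1})=1$. $\square$

\begin{proposition}\label{rankone}
Let $(A,B)$ have controllable subspace $R$ and uncontrollable polynomial $\chi$. Let $b,c\in\R^n$ with $b\ne0$, and write $\mu_{A+tbc^T,B}=\mu+t\mu'$.\\
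1. If $c^TR=0$, then $(A+tbc^T,B)$ has controllable subspace $R$ for all $t$.\\
2. If $c^TR\ne0$, then its uncontrollable polynomial is $\gcd(\chi,\mu')$ for all but at most $2n-1$ values of $t$.
\end{proposition}
Proof: The minors are affine in $t$ because $bc^T$ has rank at most one. In case 1, the matrices $A$ and $A+tbc^T$ agree on $R$, and the assertion follows.

In case 2, we first show that $\mu$ and $\mu'$ are linearly independent over $\R(s)$. Otherwise the full row rank matrices $(sI-A,B)$ and $(sI-A-bc^T,B)$ have proportional maximal minors, and hence the same kernel over $\R(s)$. This gives $bc^T(sI-A)^{-1}B=0$, that is, $c^TR=0$.

Let $g=\gcd(\mu,\mu')=\gcd(\chi,\mu')$, and write $\mu=ga$, $\mu'=ga'$. Some $2\times2$ minor $D$ of $(a,a')$ is nonzero. Its degree is at most $2n-1$, since $\deg\mu\le n$ and $\deg\mu'\le n-1$. Every common root of the entries of $a+ta'$ is a root of $D$. At a root $\alpha$ of $D$, the vectors $a(\alpha)$ and $a'(\alpha)$ are not both zero, so $a(\alpha)+ta'(\alpha)=0$ for at most one $t$. For all remaining $t$, $\gcd(\mu+t\mu')=g$. $\square$

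\subsection{Existence of an improving edge}

Call an edge $e$ \emph{active} if $c_e^TR\ne0$, that is, if the inputs can drive its two ends to different states. Let $L_a$ be the Laplacian of the active edges with their given weights. The other edges contribute nothing on $R$, so
\begin{equation}\label{agree}
L_ax=Lx\qquad\text{for all }x\in R.
\end{equation}

\begin{proposition}\label{active}
Every node is reachable from a leader along active edges.
\end{proposition}
Proof: Let $S$ be the set of nodes that are not. The rows of $B$ indexed by $S$ are zero, and the rows of $L_a$ indexed by $S$ are supported in $S$. By (\ref{agree}), $L^kB=L_a^kB$ for all $k$, so every vector of $R$ vanishes on $S$. On the other hand, any node $v$ is at some finite distance $d$ from a leader $i$. The entry $(L^d)_{vi}$ is $(-1)^d$ times the sum of the weight products of the shortest paths from $i$ to $v$, which is nonzero. Thus $S=\emptyset$. $\square$

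\begin{theorem}\label{step}
If $r>0$, there are an edge $e$ and a divisor $\chi'\in\K[s]$ of $\chi$ with $\deg\chi'<r$ such that adding $t$ to $w_e$ makes the uncontrollable polynomial equal to $\chi'$, for all but at most $2n-1$ values of $t$.
\end{theorem}
Proof: By (\ref{agree}), both $L$ and $L_a$ leave $R$ invariant. Let $\bar L$ and $\bar L_a$ be the induced maps on $\R^n/R$. We claim that
\begin{equation}\label{trace}
\tr\bar L_a>0.
\end{equation}
If $\bar L_a$ were singular, there would be $y\ne0$ with $y^TR=0$ and $y^TL_a=0$. Such a $y$ vanishes at the leaders, so the principal submatrix of $L_a$ on the followers would be singular. This contradicts Proposition \ref{active} and (L2). Hence all eigenvalues of $\bar L_a$ are nonzero eigenvalues of $L_a$, and (L1) gives (\ref{trace}).

Apply Proposition \ref{kalman} with $U=R$ to the family $L+\epsilon L_a$:
\[
\mu_{L+\epsilon L_a,B}(s)=\chi_\epsilon(s)\,\nu_\epsilon(s),\qquad
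\chi_\epsilon(s)=\det(sI-\bar L-\epsilon\bar L_a).
\]
Here $\nu_\epsilon$ is polynomial in $s$ and $\epsilon$, and $\gcd\nu_0=1$. Let $\mu_e$ be the coefficient of $t$ in $\mu_{L+tb_ec_e^T,B}$. Differentiation with respect to $\epsilon$ at $0$, denoted by a dot, yields
\[
\sum_{e\ \mathrm{active}}w_e\mu_e=\dot\chi\,\nu_0+\chi\,\dot\nu .
\]
Suppose that $\chi$ divides $\mu_e$ for every active $e$. Then it divides $\dot\chi\nu_0$, and hence it divides $\dot\chi$. But $\dot\chi=-(\tr\bar L_a)s^{r-1}+\cdots$ is a nonzero polynomial of degree $r-1$ by (\ref{trace}). This is a contradiction.

So $\chi'=\gcd(\chi,\mu_e)$ has degree less than $r$ for some active $e$. Its coefficients lie in $\K$, and Proposition \ref{rankone} completes the proof. $\square$

\begin{remark}
Since $\chi'\in\K[s]$, the edge removes a whole irreducible factor, whatever its degree. The relevance of irreducibility to controllability was observed by Godsil \cite[Corollary 5.3]{Godsil}: a graph whose adjacency characteristic polynomial is irreducible over $\mathbb{Q}$ is controllable from every vertex. Theorem \ref{step} concerns the repair of an uncontrollable system, and it uses the Laplacian structure through (\ref{trace}).
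\end{remark}

\section{Weight adjustment problem}

\begin{problem}
\textbf{Weight adjustment problem} \cite{ZGW}\textbf{:} For system (\ref{sys}) with fixed leaders, find a feasible set of size $\tau$.
\end{problem}

\subsection{Bounds on the fewest edges}

The following theorem is the main result.

\begin{theorem}\label{main}
Suppose that system (\ref{sys}) has positive weights, that every node is reachable from a leader, and that $r>0$. Then
\begin{equation}\label{chain}
\max_{p\in P}g_p\ \le\ \max_{p\in P}\sigma_p\ \le\ \tau\ \le\ \sum_{p\in P}\min\{k_p,2\sigma_p\}\ \le\ \ell\ \le\ r,
\end{equation}
and
\begin{equation}\label{two}
\sigma\le\tau\le2\sigma .
\end{equation}
\end{theorem}
Proof: The proof has three parts. We first show $\tau\le\ell$. We then apply this bound after giving transcendental weights to a set $F$, and finally we choose $F$.

Part 1: Apply Theorem \ref{step} with a positive rational $t$ that is not exceptional. The weights remain positive and generate the same field, and the number of irreducible factors decreases. After at most $\ell$ repetitions the system is controllable, so $\tau\le\ell$. In particular, $\sigma$ and all $\sigma_p$ are finite, and $\sigma_p\le\sigma\le\tau$. Adjusting $F$ changes $(\lambda I-L,B)$ by a matrix of rank at most $|F|$, so $g_p\le\sigma_p$.

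Part 2: Fix $F\subseteq\E$, and regard $t=(t_e)_{e\in F}$ as indeterminates. Let $\chi_F$ be the greatest common divisor of the entries of $\mu_{L(t),B}$ in $\K[s,t]$. Let $\ell(F)$ be its number of irreducible factors, with multiplicity. One of the entries is $\det(sI-L(t))$, so $\chi_F$ and its factors can be taken monic in $s$. By Gauss's lemma, $\chi_F$ is also the greatest common divisor in $\K(t)[s]$, and its irreducible factors stay irreducible there.

Since $\K$ is countable, there are positive reals $t^*=(t_e^*)_{e\in F}$ that are algebraically independent over $\K$. Then $\K(t^*)\cong\K(t)$. By Proposition \ref{kalman}, the uncontrollable polynomial of $(L(t^*),B)$ is $\chi_F(s,t^*)$. It has $\ell(F)$ irreducible factors over $\K(t^*)$, and at most that many over the subfield generated by the new weights. Part 1, applied to $L(t^*)$, gives $\tau\le|F|+\ell(F)$.

Every entry of $\mu_{L(t),B}$ has degree at most one in each $t_e$, and therefore so does $\chi_F$. Hence each $t_e$ occurs in at most one irreducible factor, and at most $|F|$ factors involve $t$. The product of the other factors lies in $\K[s]$. Setting $t=0$ shows that it divides $\chi$, and it contains no factor released by $F$. Consequently
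\begin{equation}\label{master}
\tau\ \le\ |F|+\ell(F)\ \le\ 2|F|+\sum_{p\text{ not released by }F}k_p .
\end{equation}

Part 3: A smallest set releasing every factor gives $\tau\le2\sigma$ in (\ref{master}). Next let $F_p$ be a smallest set releasing $p$, and take
\begin{equation}\label{initial}
F=\bigcup_{p:\,2\sigma_p<k_p}F_p .
\end{equation}
For this set, the right side of (\ref{master}) is at most $\sum_p\min\{k_p,2\sigma_p\}$. $\square$

\begin{remark}
The two kinds of factors of $\chi_F$ correspond to the fixed and parameter-dependent modes of \cite{ZZ}, and the idea of selecting links in two stages is taken from there. Inequality (\ref{two}) says that, for a consensus network, the second stage never needs more edges than the first. Example \ref{ladder} shows that the factor $2$ cannot be lowered. In Example \ref{cycles}, all the terms of (\ref{chain}) other than $r$ coincide.
\end{remark}

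The equality stated in \cite{ZGW} does hold for trees.

\begin{corollary}
If $\mathbb{G}$ is a directed tree whose root is the only leader, then $\tau=r$.
\end{corollary}
Proof: Entry $v$ of $(sI-L)^{-1}B$ is $s^{-1}\prod_e w_e/(w_e-s)$, where $e$ runs over the path from the root to $v$. With one input, $\dim R$ is the degree of the least common denominator of these entries. Thus $\dim R=1+\sum_{\alpha>0}n_\alpha$, where $n_\alpha$ is the largest number of edges of weight $\alpha$ on a path from the root. One adjustment increases this sum by at most $1$. So $\tau\ge r$, and Theorem \ref{main} gives equality. $\square$

In contrast, for integer weights and bounded degrees, $\tau$ can be comparable to $r$ only if a single factor already needs a number of edges comparable to $r$.

\begin{corollary}
Suppose that $r>0$, the weights are integers, and the diagonal entries of $L$ are at most $\Delta$. Let $\kappa=\max_p\min\{k_p,2\sigma_p\}$. Then
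\[
\tau\le C_\Delta\,\frac{r}{\sqrt{\ln(2r/\kappa)}},
\]
where $C_\Delta$ depends only on $\Delta$. If the roots of $\chi$ are simple, this holds with $\kappa=1$.
\end{corollary}
Proof: Each $p$ is a monic integer polynomial whose roots have modulus at most $2\Delta$. If $\deg p=j$, its coefficients have modulus at most $(1+2\Delta)^j$, which leaves at most $(3+6\Delta)^{j^2}$ possibilities. With $\beta=6+12\Delta$, at most $\beta^{d^2}$ members of $P$ therefore have degree at most $d$. The factors of larger degree have total multiplicity at most $r/d$. By (\ref{chain}),
\[
\tau\le\kappa\beta^{d^2}+r/d\qquad\text{for every integer }d\ge1 .
\]
Take the largest $d$ with $\beta^{d^2}\le\sqrt{r/\kappa}$. If there is no such $d\ge1$, then $r/\kappa<\beta^2$, and $\tau\le r$ suffices. $\square$

\subsection{Selection of the edges}

In this subsection the weights are rational. Part 1 of the proof of Theorem \ref{main} is then a deterministic polynomial-time procedure: try the increments $1,\dots,2n$ on each edge, and accept one that replaces $\chi$ by a proper divisor. It adjusts at most $\ell$ edges. To reach the finer bound in (\ref{chain}), the sets $F_p$ are needed. They are found by the mixed matrix technique of \cite{Murota}.

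\begin{proposition}\label{matroid}
For rational weights, the factorization of $\chi$ and a smallest set $F_p$ releasing each $p\in P$ can be computed in polynomial time.
\end{proposition}
Proof: The polynomial $\chi$ is found by linear algebra, and rational polynomials can be factored in polynomial time \cite{LLL}. Let $\lambda$ be a root of $p$ and $M=(\lambda I-L,B)$. Let $G$ have columns $b_e$ and let $C$ have rows $(c_e^T,0)$, for $e\in\E$. With $T=\mathrm{diag}(t_e)$, put
\[
\Gamma=\begin{pmatrix}M&G&0\\C&0&I\end{pmatrix},\qquad
\hat\Gamma=\begin{pmatrix}M&G&0\\C&0&I\\0&I&-T\end{pmatrix}.
\]
Elimination gives $\rank\hat\Gamma=2|\E|+\rank(M-GTC)$, and $M-GTC=(\lambda I-L(t),B)$.

Let $\xi_e$ and $\eta_e$ be the columns belonging to $e$ in the second and third blocks. Expand a maximal minor of $\hat\Gamma$ along the last $|\E|$ rows. Each term uses one column of every pair $\{\xi_e,\eta_e\}$ in those rows, and it contains $t_e$ exactly when it uses $\eta_e$. Different terms have different monomials, so they do not cancel. Hence $F$ releases $p$ if and only if $\Gamma$ has $n+|\E|$ independent columns that include at most one member of each pair and include $\xi_e$ only for $e\in F$.

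Give cost $1$ to the columns $\xi_e$ and cost $0$ to the others. We need a cheapest set of prescribed size that is independent in both a linear matroid over $\mathbb{Q}[s]/(p)$ and a partition matroid. Weighted matroid intersection finds such a set in polynomial time \cite{Edmonds}. $\square$

Let $\rho(F)$ be the largest dimension of the controllable subspace of $(L(t),B)$ over $t\in\R^F$.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{Algorithm}\\
\midrule
Factor $\chi$, compute the sets $F_p$, and define $F$ by (\ref{initial});\\
\textbf{while} $\rho(F)<n$\\
\qquad Add to $F$ an edge $e$ with $\rho(F\cup\{e\})>\rho(F)$;\\
\textbf{end while}\\
Output $F$ and independent random positive increments for its edges.\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{algo}
For rational weights, the algorithm can be run in randomized polynomial time. With probability at least $1/2$, it makes system (\ref{sys}) controllable by adjusting at most $\sum_p\min\{k_p,2\sigma_p\}\le2|P|\tau$ edges.
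\end{theorem}
Proof: The maximum $\rho(F)$ is attained at any algebraically independent $t^*$, so $\rho(F)=n-\deg_s\chi_F$. If $\rho(F)<n$, Theorem \ref{step} applied to $L(t^*)$ shows that the required edge exists.

Any edge $e$ that increases $\rho$ is active for $L(t^*)$, by assertion 1 of Proposition \ref{rankone}. Apply assertion 2 with a non-exceptional increment that is transcendental over $\K(t^*)$. It shows that $\chi_{F\cup\{e\}}$ divides $\chi_F$, and the degree in $s$ is smaller. Thus $|F|+\ell(F)$ never increases. By (\ref{master}) its initial value is at most $\sum_p\min\{k_p,2\sigma_p\}$, which is at most $2|P|\tau$ because $\sigma_p\le\tau$.

To evaluate $\rho$, and to choose the final increments, draw each $t_e$ uniformly from $\{1,\dots,N\}$. The minors of the controllability matrix have degree less than $n^2$, so each draw fails with probability at most $n^2/N$ by the Schwartz--Zippel lemma \cite{Schwartz}. There are polynomially many draws, so a polynomially large $N$ suffices. $\square$

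\section{An application}

When all edges are undirected, Proposition \ref{active} leads to a logarithmic approximation ratio. Here $L$ is symmetric and $b_e=c_e$.

Let $W_0=R$ and $W_e=\spn\{L^kc_e:k\ge0\}$. Given $F\subseteq\E$, form a graph on $F\cup\{0\}$ by joining two indices when their subspaces are not orthogonal. Let its components be $C_0,C_1,\dots,C_h$, with $0\in C_0$. Put $U_i=\sum_{j\in C_i}W_j$, and let $N$ be the orthogonal complement of $U_0+\dots+U_h$. The subspaces $U_0,\dots,U_h,N$ are $L$-invariant and mutually orthogonal. Define
\[
\Phi(F)=h+\dim N,\qquad\text{so that}\quad\Phi(\emptyset)=r .
\]
This potential is modeled on the count of pieces that Guha and Khuller \cite{GK} used for connected dominating sets. The next proposition is a symmetric form of the criteria in \cite{CM,ZZ}.

\begin{proposition}\label{phi}
In an undirected graph, $F$ is feasible if and only if $\Phi(F)=0$.
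\end{proposition}
Proof: (Necessity) Each $c_e$ with $e\in F$ lies in $U_0$ or in $U_0^\perp$. So $U_0$ is invariant under every $L(t)$, and it contains $\im B$. Feasibility forces $U_0=\R^n$, that is, $\Phi(F)=0$.

(Sufficiency) Order $F$ as $e_1,e_2,\dots$ so that $W_{e_j}$ is not orthogonal to $X_{j-1}=R+\sum_{i<j}W_{e_i}$. Since $X_{j-1}$ is $L$-invariant, $c=c_{e_j}$ is not orthogonal to it. Suppose that adjusting $e_1,\dots,e_{j-1}$ has produced $L'$ with controllable subspace $X_{j-1}$. The space $X_j$ is invariant under $L'+tcc^T$, and assertion 2 of Proposition \ref{rankone} applies to the restriction to $X_j$.

Suppose that the greatest common divisor in that assertion has a root $\lambda$. For two different values $t,t'$ there are then nonzero $z,z'\in X_j$, orthogonal to $\im B$, with
\[
(L'+tcc^T)z=\lambda z,\qquad (L'+t'cc^T)z'=\lambda z'.
\]
Symmetry gives $(t-t')(c^Tz)(c^Tz')=0$, say $c^Tz=0$. Then $L'z=\lambda z$, so $z\perp X_{j-1}$. It follows that $Lz=L'z=\lambda z$, and hence $z\perp W_{e_j}$. This contradicts $0\ne z\in X_j$.

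So all but at most $2n-1$ values of $t$ give the controllable subspace $X_j$. The last $X_j$ is $\R^n$. $\square$

\begin{theorem}\label{greedy}
Let $\mathbb{G}$ be undirected and $r>0$. Starting from $F=\emptyset$, repeatedly add an edge that minimizes $\Phi(F\cup\{e\})$, until $\Phi(F)=0$. The result is a feasible set with
\[
|F|\le\Bigl(2+\ln\frac r\tau\Bigr)\tau .
\]
For rational weights, this set and its new weights are found in deterministic polynomial time.
\end{theorem}
Proof: First, each step decreases $\Phi$ by at least $1$. If $\Phi(F)>0$, choose $0\ne z\in U_0^\perp$. It vanishes at the leaders, so by Proposition \ref{active} some active edge $e$ has $c_e^Tz\ne0$. This edge joins $C_0$. Since $c_e\notin U_0$, it also absorbs another component or decreases $\dim N$.

Second, decompose $N$ into eigenspaces $N_\lambda$ of $L$. Let $a(e)$ be the number of subspaces among $U_1,\dots,U_h$ and the $N_\lambda$ that are not orthogonal to $c_e$. Adding $e$ merges the components concerned into one, and it replaces each $N_\lambda$ by $N_\lambda\cap c_e^\perp$. Therefore
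\[
\Phi(F\cup\{e\})\le\Phi(F)+1-a(e).
\]
Let $F^*$ be a feasible set of size $\tau$. By Proposition \ref{phi}, no nonzero $L$-invariant subspace is orthogonal to $R$ and to all $c_e$ with $e\in F^*$. So each $U_i$ with $i\ge1$ is counted by at least one edge of $F^*$, and each $N_\lambda$ by at least $\dim N_\lambda$ edges of $F^*$. Hence $\sum_{e\in F^*}a(e)\ge\Phi(F)$.

If $\Phi_i$ is the value after $i$ steps, it follows that $\Phi_{i+1}\le(1-1/\tau)\Phi_i+1$, and so
\[
\Phi_i-\tau\le(r-\tau)\exp(-i/\tau).
\]
For $i=\lceil\tau\ln(r/\tau)\rceil$, either the procedure has stopped or $\Phi_i\le2\tau-1$. At most $2\tau-1$ further steps are needed, which proves the bound.

Finally, $\Phi$ is computed from ranks and inner products of the columns of $L^kB$ and the vectors $L^kc_e$, $k<n$. The weights are found in the order used in Proposition \ref{phi}, by trying $2n$ increments for each edge. $\square$

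The leading term of this ratio is optimal. The same obstruction occurs in the directed setting of \cite{ZGW}.

\begin{theorem}\label{hard}
Let $0<\epsilon<1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds a feasible set of size at most $(1-\epsilon)\tau\ln r$ on all instances with sufficiently large $r$. This holds with one leader, rational weights and simple roots of $\chi$, in each of the following classes:\\
1. directed acyclic graphs;\\
2. undirected complete graphs.
\end{theorem}
Proof: See the Appendix. $\square$

\section{Examples}

\begin{example}\label{fan}\normalfont
Let $n\ge4$. Take the leader $0$ and the followers $1,\dots,n-1$, with unit edges $0\to i$ for all followers and $i\to i+1$ for $1\le i\le n-2$. Since $L\ev_0=\ev_0-\one$ and $L\one=0$, we have $R=\spn\{\ev_0,\one\}$. Thus $r=n-2$ and $\chi=(s-2)^{n-2}$.

Now give the edge $0\to1$ the weight $3/2$. For $n=4$ the Laplacian becomes
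\[
\begin{pmatrix}0&0&0&0\\-3/2&3/2&0&0\\-1&-1&2&0\\-1&0&-1&2\end{pmatrix}.
\]
For every $n$, the eigenvalues are $0$, $3/2$ and $2$. The first two are simple, with left eigenvectors $\ev_0$ and $\ev_0-\ev_1$. For a left eigenvector $y$ of $2$, columns $2,\dots,n-2$ give $y_3=\dots=y_{n-1}=0$. Columns $0$ and $1$ then make $y$ a multiple of $\ev_0-2\ev_1+\ev_2$. No left eigenvector vanishes at the leader, so the system is controllable.

Hence $\tau=1$, which contradicts Theorem 4 of \cite{ZGW}. Here $\sigma=\tau$, and the finest upper bound in (\ref{chain}) equals $2$ for every $n$.
\end{example}

\begin{example}\label{cycles}\normalfont
Take $j+1$ disjoint directed cycles of length $k$, where $j\ge1$ and $k\ge2$. Add a leader with an edge to one node of each cycle. All weights are $1$. The vectors that agree on all the cycles form an invariant subspace of dimension $k+1$. It equals $R$, since there are nodes at each of the distances $0,\dots,k$ from the leader. Hence $\chi=p^j$, where $p$ is the characteristic polynomial of the block of $L$ on one cycle.

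With $x=1-s$, we have $p=\pm(x^k+x^{k-1}-1)$. Up to sign this is the reciprocal of $x^k-x-1$, which is irreducible over $\mathbb{Q}$ \cite{Selmer}. So $\ell=j$. If $y$ is a left eigenvector of the block and $\sum_i\gamma_i=0$, then $(0,\gamma_0y,\dots,\gamma_jy)$ lies in the corresponding left eigenspace of $L$ and vanishes at the leader. So $g_p\ge j$, and Theorem \ref{main} gives
\[
\tau=\ell=j,\qquad r=jk .
\]
The same values with $k=1$ are given by a directed star with $j+1$ leaves.
\end{example}

\begin{example}\label{ladder}\normalfont
Take two copies of the undirected path on $1,\dots,15$ with unit weights. For $v\notin\{2,3\}$, join the two copies of $v$ by an edge of weight $1$, called a rung. For each $v\in\{2,3\}$, add a leader joined to both copies of $v$ with weight $2$.

An eigenvector that is equal on the two copies and zero at both leaders must vanish at nodes $2$ and $3$, and then on the whole path. So $R$ consists of all vectors that are equal on the two copies. On $R^\perp$, whose vectors have the form $(z,-z,0,0)$, $L$ acts as $L_0+2I$, where $L_0$ is the Laplacian of the path. The eigenvalues of $L_0$ are simple, with eigenvectors
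\[
z_k(v)=\cos\frac{k\pi(2v-1)}{30},\qquad k=0,\dots,14 .
\]

No single edge is feasible. The rungs are inactive. A path edge leaves the constant mode $z_0$ uncontrollable. An edge at a leader leaves $z_5$ or $z_3$ uncontrollable, since $z_5(2)=z_3(3)=0$.

However, adjusting the rung at node $1$ turns the action on $R^\perp$ into $L_0+2I+2t\ev_1\ev_1^T$. For $t\ne0$, an eigenvector $z$ of this matrix that shares its eigenvalue with $z_k$ would satisfy $z(1)z_k(1)=0$. All $z_k(1)$ are nonzero, so $z$ would be an eigenvector of $L_0$ with $z(1)=0$, which is impossible. Hence this rung releases every factor.

Thus $\sigma=1$, and $\tau=2$ by (\ref{two}). The disjoint union of $j$ such networks has $\sigma=j$ and $\tau=2j$.
\end{example}

\section{Conclusion}

For positive weights and leaders that reach every agent, the rank deficiency is an upper bound on the number of edges to be adjusted. It is exact for a directed tree led by its root, but it can be too large by a factor of $n-2$. The number of irreducible factors of the uncontrollable polynomial is a sharper bound, and the cost of releasing all these factors determines the optimum within a factor of two. For undirected graphs with rational weights, the approximation threshold is $(1+o(1))\ln r$ unless $\mathrm{P}=\mathrm{NP}$. For directed graphs, the gap between Theorems \ref{algo} and \ref{hard} remains open.

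\section{Appendix}

Proof of Theorem \ref{hard}

Dinur and Steurer \cite{DS} proved that, for every $\epsilon>0$, it is NP-hard to approximate set cover on $r$ elements within $(1-\epsilon)\ln r$. Let $S_1,\dots,S_q$, with $q\ge2$, cover $\{1,\dots,r\}$, and let $\omega$ be the least size of a subcover. As in \cite{Olshevsky}, the sets are encoded in the supports of eigenvectors.

Part 1 (directed acyclic graphs): Take a leader $0$, a node $a_i$ for each set, and a node $v_j$ for each element. Put
\[
\lambda_j=q+j,\qquad
\alpha_j=\Bigl(\sum_{i:\,j\in S_i}\frac1{\lambda_j-i}\Bigr)^{-1},\qquad
\beta_j=\alpha_j\sum_{i:\,j\in S_i}\frac{i}{\lambda_j-i}.
\]
The edge $0\to a_i$ has weight $d_i=i$, and the edge $0\to v_j$ has weight $\beta_j$. For $j\in S_i$, there is an edge $a_i\to v_j$ of weight $\alpha_j$. The weights entering $v_j$ sum to $\lambda_j$, so $L$ is triangular with distinct diagonal entries.

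The left eigenvectors for $0$ and $d_i$ are $\ev_0$ and $\ev_0-\ev_{a_i}$. The left eigenvector for $\lambda_j$ has the entries
\[
y(v_j)=1,\qquad y(a_i)=-\frac{\alpha_j}{\lambda_j-d_i}\quad(j\in S_i),\qquad
y(0)=\sum_{i:\,j\in S_i}\frac{\alpha_j}{\lambda_j-d_i}-1,
\]
and is zero elsewhere. For $d_i=i$ we have $y(0)=0$, so the uncontrollable eigenvalues are exactly $\lambda_1,\dots,\lambda_r$.

The eigenvector for $\lambda_j$ survives any adjustment that avoids the edges entering $v_j$ and those entering the nodes $a_i$ with $j\in S_i$. Given a feasible set, replace each edge entering $a_i$ by $S_i$, and each edge entering $v_j$ by a set containing $j$. This gives a cover of no larger size. Conversely, given a cover, increase $d_i$ by $1/2$ for each of its sets. The eigenvalues stay distinct, and $y(0)$ becomes positive for every $j$. Hence $\tau=\omega$, and the reduction preserves the approximation ratio.

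Part 2 (undirected complete graphs): Number the ordered pairs $(i,i')$ of set indices by $a=1,\dots,q^2$, and put $T_a=S_i\cup S_{i'}$. Take a leader $0$, a node for each $a$, a node $v_{jj'}$ for each pair of elements $j<j'$, and two nodes $u_j,u_j'$ for each element. Define integer vectors $z_1,\dots,z_r$ by
\[
z_j(a)=a\quad(j\in T_a),\qquad z_j(v_{jj'})=1,\qquad
z_{j'}(v_{jj'})=-\sum_{a=1}^{q^2}z_j(a)z_{j'}(a),\qquad z_j(u_j)=1.
\]
Choose $z_j(u_j')$ so that $z_j\perp\one$, and let all other entries be zero. These vectors are orthogonal to each other, to $\one$ and to $\ev_0$. Let $Z$ be their span.

Extend $h_1=\ev_0-\one/n$ to a rational orthogonal basis $h_1,\dots,h_d$ of $(Z+\spn\{\one\})^\perp$. Put
\[
H=\sum_{i<d}(h_ih_{i+1}^T+h_{i+1}h_i^T)+\sum_{j=1}^r j\,\frac{z_jz_j^T}{z_j^Tz_j},\qquad
L=H+\gamma(nI-\one\one^T),
\]
where $\gamma=1+\max_{u,v}|H_{uv}|$. Then $L$ is the Laplacian of a complete graph with positive rational weights, and it is computable in polynomial time.

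The vectors $z_j$ are eigenvectors of $L$ with the distinct eigenvalues $j+\gamma n$. On $\spn\{h_i\}$, $L$ is invertible, and it is tridiagonal with nonzero off-diagonal entries. So $L\ev_0=Lh_1$ generates this space, and $R=Z^\perp$.

At each node, the elements $j$ for which $z_j$ is nonzero are covered by two of the sets $S_i$. A feasible set $F$ contains, for each $j$, an edge $e$ with $c_e^Tz_j\ne0$. It therefore yields a cover by at most $4|F|$ sets.

Conversely, split a smallest cover into $\lceil\omega/4\rceil$ groups of at most four sets. For each group choose an edge $e=\{a,a'\}$ such that $T_a\cup T_{a'}$ contains its sets. As $a\ne a'$, we have $c_e^Tz_j\ne0$ for all $j\in T_a\cup T_{a'}$. The edge is active, because every nonzero vector of $Z=R^\perp$ is nonzero at some $u_j$. For the set $F$ of these edges, $h=0$. Also $N$ is an invariant subspace of $Z$ that contains no $z_j$, so $N=0$. By Proposition \ref{phi}, $\tau\le\lceil\omega/4\rceil$.

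An algorithm with ratio $(1-\epsilon)\ln r$ would thus give a cover of size at most $(1-\epsilon)(\omega+3)\ln r$. This is at most $(1-\epsilon^2)\omega\ln r$ when $\omega\ge3/\epsilon$, and smaller optima can be found by enumeration. By \cite{DS}, this implies $\mathrm{P}=\mathrm{NP}$. $\square$

\end{document}
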